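# Hidden interpolation and the sandwich estimator in *k*th power expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression quantile with $p$ coefficients passes through $p$ observations, and its variance involves a density. For $k>1$, $k$th power expectile regression appears to have neither feature, and its variance is estimated by the sandwich formula. We show that interpolation persists in a hidden form and decides when this formula works. For fixed $p$, bounded covariates, regular conditional densities, and piecewise smooth convex losses satisfying growth and non-lattice conditions, we find all limit laws of the sandwich estimator. A Lindeberg condition on the curvature of the loss is necessary and sufficient for its consistency. For powers with $\sqrt n(k-1)\to\infty$, the condition is $n^{k-1}\to\infty$. If instead $n^{1-k}\to\theta>0$, the number of nearly interpolated observations is asymptotically Binomial$(p,\theta)$, and each removes one dimension from the estimated covariance matrix. At non-random levels, the published rule for choosing $k$ consequently selects powers tending to one and gives intervals whose coverage tends to zero. A difference quotient repairs the rule. For fixed $1<k<2$, independent errors, isotropic sub-Gaussian covariates and $p=o(n)$, the estimated Hessian is consistent if and only if $p=o(n^{k-1})$.

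**Keywords** Sandwich estimator · $k$th power expectile · Regression quantiles · Volume sampling · Local limit theorem

## 1 Introduction

Let $(x_i,y_i)$ be i.i.d. observations to which we fit the linear model

$$y_i=x_i'\beta+u_i,\qquad i=1,\ldots,n,$$

with $\beta\in\mathbb R^p$. The $k$th power expectile regression estimator $\widehat\beta$ minimizes $\sum_i\rho_k(y_i-x_i'b)$. For $0<\tau<1$ and $1\le k\le2$, the loss and its right derivative are

$$\rho_k(u)=k^{-1}|\tau-\mathbf 1(u<0)|\,|u|^k,\qquad \psi_k(u)=\{\tau-\mathbf 1(u<0)\}|u|^{k-1}.\tag{1}$$

Write $\widehat u_i=y_i-x_i'\widehat\beta$, and let a dot denote differentiation. For a loss with derivative $\psi$, the sandwich estimator of the covariance matrix of $\sqrt n\,\widehat\beta$ (Huber 1967) is

$$\widehat V=\widehat J^{-1}\widehat K\widehat J^{-1},\qquad \widehat J=\frac1n\sum_i\dot\psi(\widehat u_i)x_ix_i',\qquad \widehat K=\frac1n\sum_i\psi(\widehat u_i)^2x_ix_i'.\tag{2}$$

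The cases $k=1$ and $k=2$ are due to Koenker and Bassett (1978) and Newey and Powell (1987). Intermediate powers appear in Efron (1991) and Chen (1996). Jiang et al. (2021) developed them as a bridge between the two methods. One attraction is that (2) needs no density estimate when $k>1$, and they proposed to choose $k$ by minimizing $\operatorname{tr}\widehat V$ over a fine grid. Other work on selecting a loss includes Arcones (2005), Kao et al. (2023) for $k\ge2$, Bellec and Koriyama (2023) for bounded Lipschitz scores, and Feng et al. (2024), who use score matching.

The quantile end of the bridge has remained unclear. Jiang et al. (2021) concluded tentatively that the method does not come to resemble quantile regression as $k\downarrow1$. Lin et al. (2024) showed that its asymptotic covariance matrix does converge, and suggested estimating the quantile regression covariance in this way.

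This paper reconciles the two findings. We show that a fit with a general convex loss has $p$ distinguished observations, which we call its *hidden basis*. Their residuals follow, asymptotically, the error law weighted by the curvature $d\psi$. The estimator therefore favors places of large curvature, and (2) measures the curvature exactly there. The results are as follows.

1. For fixed $p$, under Assumptions 1–3 below, we obtain every limit law of $\widehat V$ for sequences of convex losses, together with a necessary and sufficient condition for valid Wald inference (Theorems 2 and 3).
2. For powers with $\sqrt n(k-1)\to\infty$, under Assumptions 1 and 4, the transition occurs when $k-1$ is of order $1/\log n$ and is governed by a binomial law (Theorem 4).
3. For a fixed power, independent errors and isotropic sub-Gaussian covariates, the critical dimension for $\widehat J$ is $n^{k-1}$ (Theorem 5).
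4. Under Assumptions 1 and 4, the proposed choice of $k$ fails, and a modified rule attains the smallest asymptotic variance in the family (Theorem 6).

Our approach extends the combination of a finite-sample density and Scheffé's argument used by Koenker and Bassett (1978). For $k=1$, Knight (2008) found the limit law of the covariates of the interpolated observations, and Portnoy (2012) used local limit expansions. Densities of smooth M-estimators involving the determinant of the Hessian are given by Skovgaard (1990) and Almudevar et al. (2000). Sampling proportionally to a squared determinant is known as volume sampling; see Dereziński and Warmuth (2018). Our new step is the joint limit theory of the estimator, its basis and its empirical curvature.

Section 2 defines the hidden basis, and Sect. 3 gives the general limit theory. Section 4 treats the power losses, Sect. 5 the choice of $k$, and Sect. 6 concludes. Proofs are in Sect. 7. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c$ and $C$ may change between occurrences.

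## 2 Basic properties of the fitted residuals

By a *loss* we mean a convex function $\rho:\mathbb R\to\mathbb R$ whose right derivative $\psi$ is continuously differentiable outside a finite set of *exceptional* points. We put $\dot\psi=\infty$ at jumps of $\psi$, and $\dot\psi_k(0)=\infty$ for $k<2$. Values at other exceptional points are immaterial. A matrix containing infinite weights is inverted by truncating the weights at $M$, inverting, and letting $M\to\infty$.

Let $q(s)=\inf\{u:\psi(u)\ge s\}$. On the set where it is finite, $q$ maps Lebesgue measure to $d\psi$. Let $\mathcal O$ consist of the interiors of the jump intervals of $\psi$ and the values $\psi(u)$ with $u$ non-exceptional and $\dot\psi(u)>0$. This set is open and contains almost every $s$ with $q(s)$ finite. On $\mathcal O$, the function $q$ is continuously differentiable, with $\dot q=1/\dot\psi(q)$.

For a set $h$ of $p$ indices, let $X_h$ have rows $x_i'$, $i\in h$. If $X_h$ is nonsingular, define

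$$s(b)=-(X_h')^{-1}\sum_{i\notin h}x_i\psi(y_i-x_i'b).\tag{3}$$

These are the scores that the observations in $h$ need in order to balance all the others at $b$.

Call $h$ a *basis* if $X_h$ is nonsingular and there is a point $b$ such that

- $s_i(b)\in\mathcal O$ and $y_i=x_i'b+q(s_i(b))$ for $i\in h$;
- $y_i-x_i'b$ is non-exceptional for $i\notin h$.

Give a basis the weight

$$\pi_h=\lim_{M\to\infty}\frac{(\det X_h)^2\prod_{i\in h}\{\dot\psi(\widehat u_i)\wedge M\}}{\det\sum_{i=1}^n\{\dot\psi(\widehat u_i)\wedge M\}x_ix_i'},\tag{4}$$

and put $\pi_h=0$ for all other $h$.

**Theorem 1** *Suppose that $y$ has a conditional density $f(y|x)$.*

(i) *If $h$ is a basis, the corresponding $b$ is the unique minimizer $\widehat\beta$. The limit (4) exists, and $\sum_h\pi_h\le1$.*

(ii) *For every nonnegative measurable function $\Phi$ of the sample,*

$$E(\pi_h\Phi)=\int_{\mathbb R^p}E\Big[\Phi_b\,|\det X_h|\prod_{i\in h}\mathbf 1\{s_i(b)\in\mathcal O\}\,f\{x_i'b+q(s_i(b))\,|\,x_i\}\Big]\,db.\tag{5}$$

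*Here $\Phi_b$ is $\Phi$ evaluated after replacing $y_i$ by $x_i'b+q(s_i(b))$ for $i\in h$. The integrand is zero when $X_h$ is singular.*

The *hidden basis* is obtained by drawing $h$ with probability $\pi_h$, given the data, and ordering its members at random. With the remaining probability, nothing is drawn.

For $k=1$, a basis is the set of interpolated observations and (5) is the Koenker–Bassett formula. For $k>1$, a full-rank design and nonzero residuals, every $h$ with $X_h$ nonsingular is a basis, and the weights sum to one.

## 3 Large sample properties of the sandwich estimator

The loss $\rho_n$ may now depend on $n$. The linear model need not be correctly specified. Let $P_x$ be the law of $x$.

**Assumption 1** The dimension $p$ is fixed. The vector $x$ has first component 1 and lies in a compact set $\mathcal X$, and $E(xx')$ is nonsingular. The densities $f(\cdot|x)$ are uniformly equicontinuous, and $f(y|x)\le C(1+|y|)^{-4}$.

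**Assumption 2** We have $|\psi_n(u)|\le C(1+|u|)$, and a bounded sequence $\beta_n$ solves $E\{x\psi_n(y-x'\beta_n)\}=0$. With

$$\lambda_n(dx,du)=f(x'\beta_n+u|x)\,d\psi_n(u)\,P_x(dx),\tag{6}$$

the matrices $J_n=\int xx'\,d\lambda_n$ and $K_n=E\{xx'\psi_n(y-x'\beta_n)^2\}$ have positive definite limits $J$ and $K$.

**Assumption 3** There are intervals $\mathcal I_n$ without exceptional points on which $0<\dot\psi_n\le t_n$ and $\inf_x f(x'\beta_n+u|x)\ge c$. The length $\ell_n$ of $\psi_n(\mathcal I_n)$ satisfies $n\ell_n^3/t_n\to\infty$.

**Remark 1** Assumption 3 prevents the total score from lying near a lattice. Some such condition is needed: the median of an even number of observations has no basis.

Put $V=J^{-1}KJ^{-1}$. The Wald statistic is

$$W_n=n(\widehat\beta-\beta_n)'\widehat J\widehat K^{-1}\widehat J(\widehat\beta-\beta_n),$$

with $W_n=\infty$ if $\widehat J$ contains an infinite weight.

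Let $\mu$ be a finite measure on covariate vectors, possibly with additional marks, such that $\int xx'd\mu$ is nonsingular. Write $\operatorname{Vol}(\mu)$ for the law on $p$-tuples with density

$$\frac{\det(x_1,\ldots,x_p)^2}{p!\,\det\int xx'\,d\mu}$$

with respect to $\mu^{\otimes p}$. Expanding the determinants shows that its total mass is one.

Finally, let $\nu_n$ be the image of $\lambda_n$ under $(x,u)\mapsto(x,\dot\psi_n(u)/n)$. These measures have bounded mass on the compact space $\mathcal X\times[0,\infty]$. Every subsequence therefore has a weakly convergent further subsequence.

**Theorem 2** *Let Assumptions 1–3 hold.*

(i) *A hidden basis is drawn with probability tending to one. The total variation distance between the law of*

$$\big(\sqrt n(\widehat\beta-\beta_n),\ (x_j,\widehat u_j)_{j\in h}\big)$$

*and $N(0,V)\otimes\operatorname{Vol}(\lambda_n)$ tends to zero. If $nr_n\to0$, then $P(\min_{i\notin h}|\widehat u_i|\le r_n)\to0$.*

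(ii) *If $\nu_n\to\nu$ weakly, then*

$$\big(\sqrt n(\widehat\beta-\beta_n),\widehat J^{-1},\widehat K\big)\xrightarrow{d}(Z,H^{-1},K),$$

*where*

$$H=\int_{\{t=0\}}xx'\,d\nu+\sum_{(x,t)\in\mathcal P}t\,xx'+\sum_{j=1}^pT_j\xi_j\xi_j'.\tag{7}$$

*Here $Z\sim N(0,V)$, the Poisson process $\mathcal P$ on $\mathcal X\times(0,\infty)$ has intensity $t^{-1}\nu(dx,dt)$, and $(\xi_j,T_j)_{j\le p}\sim\operatorname{Vol}(\nu)$. These three objects are independent.*

The first two terms of (7) give the limit of the empirical Hessian at the non-random point $\beta_n$. The third is the effect of evaluating it at the minimizer.

**Theorem 3** *Under Assumptions 1–3, the following statements are equivalent.*

(i) $\widehat V\xrightarrow{P}V$.

(ii) $W_n\xrightarrow{d}\chi_p^2$.

(iii) *For every $\eta>0$,*

$$\lambda_n\{(x,u):\dot\psi_n(u)>\eta n\}\to0.\tag{8}$$

**Remark 2** For continuous $\psi_n$ and $u=y-x'\beta_n$, condition (8) reads

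$$E[\dot\psi_n(u)\mathbf 1\{\dot\psi_n(u)>\eta n\}]\to0.$$

No modulus of continuity for $\dot\psi_n$ is required. Consider, for example, convolution-smoothed quantile regression (Fernandes et al. 2021) with a bounded continuous nonnegative kernel that is positive at zero. If $f(x'\beta_n|x)$ is bounded below, Assumption 3 and (8) hold for every bandwidth $d_n\to0$ with $nd_n\to\infty$.

## 4 Comparisons with quantile and expectile regression

### 4.1 Powers tending to one

We return to (1). The level may vary with the power, as it does when it is matched to a population quantile.

**Assumption 4** The level $\tau=\tau(k)$ is a non-random continuous function from $[1,2]$ to $(0,1)$. For some $c_0>0$ and every $k\in[1,2]$, a minimizer $\beta(k)$ of $E\rho_k(y-x'b)$ satisfies $f(x'\beta(k)+u|x)\ge c_0$ for $x\in\mathcal X$ and $|u|\le c_0$.

Let $J(k)$, $K(k)$ and $V(k)$ be the corresponding population matrices. Under Assumptions 1 and 4, they and $\beta(k)$ are continuous on $[1,2]$.

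**Theorem 4** *Let Assumptions 1 and 4 hold, and let $k_n\in(1,2]$ satisfy $\sqrt n(k_n-1)\to\infty$.*

(i) *Each of the statements $\widehat V-V(k_n)\xrightarrow{P}0$ and $W_n\xrightarrow{d}\chi_p^2$ holds if and only if $(k_n-1)\log n\to\infty$.*

(ii) *Suppose that $k_n\to1$ and $n^{1-k_n}\to\theta\in[0,1]$, and put $J=J(1)$. Take, independently,*

$$Z\sim N(0,V(1)),\qquad (\xi_j)_{j\le p}\sim\operatorname{Vol}\{f(x'\beta(1)|x)P_x(dx)\},$$

*and i.i.d. uniform variables $U_1,\ldots,U_p$ on $(0,1)$. Then, jointly in distribution,*

$$\sqrt n\{\widehat\beta-\beta(k_n)\}\to Z,\qquad (x_j,|\widehat u_j|^{k_n-1})_{j\in h}\to(\xi_j,U_j)_{j\le p},$$

$$\#\Big\{i:|\widehat u_i|\le\frac1{n\log n}\Big\}\to N=\#\{j:U_j<\theta\}\sim\operatorname{Binomial}(p,\theta),$$

$$\widehat J^{-1}\to\frac1{1-\theta}J^{-1/2}(I-\Pi)J^{-1/2}.\tag{9}$$

*Here $\Pi$ projects orthogonally onto the span of $\{J^{-1/2}\xi_j:U_j<\theta\}$. Moreover, for $w>0$,*

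$$P(W_n\le w)\to(1-\theta)^p\,P\{\chi_p^2\le w/(1-\theta)^2\}.\tag{10}$$

*For $\theta=1$, the limits in (9) and (10) are zero.*

The estimator itself thus has the normal limit of quantile regression, while its estimated covariance matrix has limiting rank $p-N$. The binomial law joins the $p$ interpolated observations of quantile regression to the absence of interpolation in expectile regression.

**Remark 3** The application in Jiang et al. (2021) has $n=3372$ and $p=4$, and several of its selected powers are $1.1$ or $1.2$. Substituting $\theta=n^{1-k}$ gives $(1-\theta)^p\approx0.10$ and $0.42$, respectively. These figures come from a limit formula and are not finite-sample coverage probabilities. They indicate that the transition concerns powers used in practice.

**Remark 4** A binomial law also arises for fixed losses. Take a positive combination of $\rho_1$ and $\rho_2$, as in Atanane et al. (2025), under Assumption 1 with errors independent of $x$. Then (6) is a product measure. By Theorem 2(i), the number of exactly zero residuals converges to Binomial$(p,\theta)$, where $\theta$ is the share of the atom at zero in $f\,d\psi$.

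### 4.2 A fixed power and many covariates

For fixed $p$, the condition in Theorem 4(i) can be written as $p/n^{k-1}\to0$. The same ratio governs a growing dimension.

**Theorem 5** *Fix $k\in(1,2)$ and $\tau\in(0,1)$, and let $p=o(n)$. Suppose that $y=x'\beta+u$ with $u$ independent of $x$, and that:*

- *$E(xx')=I$, and $E\exp\{(v'x)^2/C\}\le2$ for all unit vectors $v$;*
- *$u$ has a fixed bounded density that is bounded away from zero near zero;*
- *$E\psi_k(u)=0$ and $E\psi_k(u)^2<\infty$.*

*Put $J=E\{\dot\psi_k(u)\}I$. Then $\|\widehat J-J\|\xrightarrow{P}0$ if and only if $p=o(n^{k-1})$. Furthermore, for every $M$ there is $c_M>0$ such that, for large $n$,*

$$P(\|\widehat J\|>M)\ge c_M\min\big\{1,(p/n^{k-1})^{1/(2-k)}\big\}.\tag{11}$$

The estimator $\widehat\beta$ is consistent throughout the range $p=o(n)$, as the proof shows. Even for fixed $p$, gross errors in $\widehat J$ have probability at least of order $n^{-(k-1)/(2-k)}$, which is $n^{-1/9}$ at $k=1.1$.

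## 5 Choosing the power *k*

Jiang et al. (2021, Sect. 6) propose to minimize the trace of the sandwich estimator over

$$\mathcal K_n=\{1+i/n:i=1,\ldots,n-1\}.$$

Let $\widehat k$ be a minimizer. We study this rule with the non-random levels of Assumption 4; their implementation also estimates the level.

For a modified rule, take $d_n\to0$ with $\liminf\sqrt n\,d_n>0$, and replace $\widehat J(k)$ by

$$\widetilde J(k)=\frac1n\sum_i\frac{\psi_k(\widehat u_i+d_n)-\psi_k(\widehat u_i-d_n)}{2d_n}\,x_ix_i'.\tag{12}$$

At $k=1$ this is the estimator of Powell (1991). Let $\widetilde V(k)$ be the resulting sandwich, and let $\widetilde k$ minimize its trace over $\mathcal K_n$.

**Theorem 6** *Let Assumptions 1 and 4 hold.*

(i) *We have $\widehat k\xrightarrow{P}1$, and*

$$\sqrt n\{\widehat\beta(\widehat k)-\beta(\widehat k)\}\xrightarrow{d}N(0,V(1)),\qquad P\{\operatorname{tr}\widehat V(\widehat k)\le e^{-n^{1/3}}\}\to1.$$

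*Hence, at any fixed nominal level, the coverage of the Wald interval for each component of $\beta(\widehat k)$ tends to zero.*

(ii) *We have*

$$\sup_{1\le k\le2}\|\widetilde V(k)-V(k)\|\xrightarrow{P}0,\qquad \operatorname{tr}V(\widetilde k)\xrightarrow{P}\min_{1\le k\le2}\operatorname{tr}V(k).$$

*If the minimum is attained at a single point, then*

$$\sqrt n\,\widetilde V(\widetilde k)^{-1/2}\{\widehat\beta(\widetilde k)-\beta(\widetilde k)\}\xrightarrow{d}N(0,I).$$

Part (i) applies even to normal errors at $\tau=1/2$, where $k=2$ is efficient. In a linear model with errors independent of $x$, the slope components of $\beta(k)$ are the true slopes for every $k$, so both parts concern inference on those slopes.

**Remark 5** Keeping $k$ away from one does not make (2) uniformly consistent over an interval of powers. Suppose that $1<k_0<k_1<2$ and $\beta(k_0)\ne\beta(k_1)$. By Assumption 4, an observation lies strictly between the two hyperplanes with positive probability. With probability tending to one, some fitted residual therefore has opposite signs at $k_0$ and $k_1$. Strict convexity makes $\widehat\beta(k)$ continuous, so this residual vanishes at an intermediate power. There $\widehat V(k)$ is singular.

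## 6 Conclusion

The exact-fit property of regression quantiles has a counterpart for general convex losses. Under Assumptions 1–3, it leads to the limit law of the sandwich estimator and to the criterion (8). For power losses, the relevant sample size for estimating curvature by (2) is $n^{k-1}$. A small reported variance at a power near one is therefore not evidence of efficiency.

We have treated fixed $p$ with varying $k$, and fixed $k$ with varying $p$. Their joint variation, limit laws when $k-1=O(n^{-1/2})$, and data-dependent levels are not covered.

## 7 Proofs

**The proof of Theorem 1** (i) Let $h$ be a basis with corresponding point $b$. Put $u_i=y_i-x_i'b$. Let $s_i=s_i(b)$ for $i\in h$, and $s_i=\psi(u_i)$ otherwise. Then $s_i\in\partial\rho(u_i)$ and $\sum_ix_is_i=0$, so $b$ is a minimizer.

Any minimizer $b^*$ has residuals $u_i^*$ and subgradients $s_i^*$ with $\sum_ix_is_i^*=0$. Hence

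$$\sum_i(s_i-s_i^*)(u_i-u_i^*)=0.$$

Every term is nonnegative and therefore vanishes. A point of $\mathcal O$ belongs to $\partial\rho(u)$ for only one $u$. Thus $u_i=u_i^*$ on $h$, and $b=b^*$.

Put $D=\operatorname{diag}\{\dot q(s_i):i\in h\}$ and $B=\sum_{i\notin h}\dot\psi(u_i)x_ix_i'$. The limit in (4) is

$$\pi_h=1/\det\{I+X_h^{-1}D(X_h')^{-1}B\}.\tag{13}$$

For each $M$, the ratios in (4) sum to one over all $p$-subsets, by the Cauchy–Binet formula. Hence $\sum_h\pi_h\le1$.

(ii) Condition on all covariates and on the responses outside $h$, with $X_h$ nonsingular. Consider the open set of $b$ for which $s(b)\in\mathcal O^p$ and no residual outside $h$ is exceptional. On this set, the map

$$b\mapsto X_hb+q(s(b))$$

is continuously differentiable. It is injective by (i), and its image consists of the response vectors $(y_i)_{i\in h}$ that make $h$ a basis.

Its derivative is $X_h+D(X_h')^{-1}B$, whose absolute determinant is $|\det X_h|/\pi_h$ by (13). A change of variables gives (5). The restriction on residuals outside $h$ can be dropped there because it holds almost surely for each $b$. □

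We next record some consequences of Assumption 1. If $|\psi(u)|\le C(1+|u|)$, then $d\psi$ gives mass at most $C(1+M)$ to $[-M,M]$. Summing over dyadic intervals yields

$$\int_{|u|\ge M}f(a+u|x)\,d\psi(u)\le\frac C{(1+M)^3},\qquad \lim_{r\to0}\int|f(a+r+u|x)-f(a+u|x)|\,d\psi(u)=0.\tag{14}$$

Fubini's theorem gives, for $0<r\le1$,

$$\begin{gathered}\frac{\partial}{\partial a}E\{\psi(y-a)|x\}=-\int f(a+u|x)\,d\psi(u),\\ E[(1+|y|)\{\psi(y-a+r)-\psi(y-a-r)\}|x]\le Cr.\end{gathered}\tag{15}$$

The bounds and the limit are uniform in $\psi$, $x$ and bounded $a$.

**The proof of Theorem 2** By passing to subsequences, we may assume throughout that $\nu_n\to\nu$. For a positive semidefinite matrix $A$, put

$$\Psi(A)=\int\frac{1-e^{-t\,x'Ax}}t\,\nu(dx,dt).$$

The integrand extends continuously, with value $x'Ax$ at $t=0$ and value zero at $t=\infty$. If $H_0$ is the sum of the first two terms in (7), then $Ee^{-\operatorname{tr}AH_0}=e^{-\Psi(A)}$.

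For $b=\beta_n+z/\sqrt n$, write

$$S=\sum_{i>p}x_i\psi_n(y_i-x_i'b),\qquad H_n=\frac1n\sum_{i>p}\dot\psi_n(y_i-x_i'b)x_ix_i'.$$

Let $\phi_K$ be the $N(0,K)$ density. We need the following local limit theorem, whose first step uses the smoothing device of Stone (1965).

**Lemma 1** *Fix $M$. For large $n$, uniformly in $|z|\le M$,*

$$\sup_vP(|S-v|\le M)\le C_Mn^{-p/2}.\tag{16}$$

*The same holds for any fixed partial sum containing at least $n/2$ terms. For fixed $z$ and $A$, uniformly over measurable $G$ with $|G|\le1$ that vanish outside $\{|v|\le M\}$,*

$$n^{p/2}E\{G(S)e^{-\operatorname{tr}AH_n}\}=\phi_K(Jz)e^{-\Psi(A)}\int G(v)\,dv+o(1).\tag{17}$$

*Proof.* **Step 1: a smoothed limit.** Let $\omega=x\psi_n(y-x'b)$, with characteristic function $\varphi$. By (14) and (15), $\sqrt nE\omega\to-Jz$ and $E\omega\omega'\to K$, uniformly for bounded $z$. The variables $|\omega|^2$ are uniformly integrable. Hence there is $r_0>0$ such that $|\varphi(w)|\le e^{-c|w|^2}$ for $|w|\le r_0$ and large $n$.

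Choose a continuous, strictly positive probability density $g$ whose Fourier transform vanishes for $|w|>r_0$. A rescaled product of Fejér kernels convolved with a Gaussian will do. Fourier inversion gives $\sup_vEg(v-S)\le Cn^{-p/2}$, also for the stated partial sums. Since $g$ is bounded below on compact sets, (16) follows.

Put $\varphi_A(w)=E\exp\{iw'\omega-n^{-1}\dot\psi_n(y-x'b)x'Ax\}$. With $t=\dot\psi_n(u)/n$,

$$n\{\varphi(w)-\varphi_A(w)\}=\int e^{iw'x\psi_n(u)}\,\frac{1-e^{-t\,x'Ax}}t\,f(x'b+u|x)\,d\psi_n(u)\,P_x(dx).$$

This is bounded. By (14), it tends to $\Psi(A)$ when $w=O(n^{-1/2})$. Also, $|\varphi_A(w)|\le(1+C/n)e^{-c|w|^2}$ for $|w|\le r_0$.

Split $(S,H_n)$ into a block $(S^{(1)},H^{(1)})$ of $m=o(n)$ terms and the remainder $(S^{(2)},H^{(2)})$. Fourier inversion and dominated convergence give, whenever $v_n=o(\sqrt n)$,

$$n^{p/2}E\{g(v_n-S^{(2)})e^{-\operatorname{tr}AH^{(2)}}\}\to\phi_K(Jz)e^{-\Psi(A)}.\tag{18}$$

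The left side is bounded uniformly over all $v_n$.

**Step 2: the small block supplies the smoothing.** Let $g_n$ be the density $2\ell_n^{-1}\cos^2(\pi s/\ell_n)$ on $|s|\le\ell_n/2$, translated to $\psi_n(\mathcal I_n)$. By Assumption 3 and equicontinuity, the conditional law of $\psi_n(y-x'b)$ given $x$ dominates $\delta_ng_n(s)\,ds$, where $\delta_n=c\ell_n/t_n$.

Choose $m=o(n)$ with $m\delta_n\ell_n^2\to\infty$. The intervals $\mathcal I_n$ lie in a bounded set by Assumption 1. Thus $\ell_n$ is bounded, and $m\delta_n\to\infty$ as well.

Generate the first block by marking each observation with probability $\delta_n$, independently of its covariate, and drawing the marked scores from $g_n$. The marked Gram matrix $\Gamma$ satisfies $\Gamma/(m\delta_n)\xrightarrow{P}E(xx')$.

Condition on the marks, the covariates and the unmarked scores. Adding $x_i'\Gamma^{-1}v$ to each marked score shifts $S^{(1)}$ by $v$. The derivative of $\sqrt{g_n}$ has squared $L^2$ norm $\pi^2/\ell_n^2$. The squared Hellinger distance between the original and shifted product laws is therefore at most

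$$\frac{\pi^2}{\ell_n^2}\sum_{i\text{ marked}}(x_i'\Gamma^{-1}v)^2=\frac{\pi^2}{\ell_n^2}\,v'\Gamma^{-1}v\xrightarrow{P}0.$$

Let $Y\sim g$ be independent of the data. Integrating over $v$ shows that the total variation distance between $S^{(1)}$ and $S^{(1)}+Y$ tends to zero.

**Step 3: conclusion.** Apply (16) to $S^{(2)}$, conditionally on the first block. Removing $H^{(1)}$ from the left side of (17) costs at most $CE\operatorname{tr}AH^{(1)}=O(m/n)$. Replacing $S^{(1)}$ by $S^{(1)}+Y$ then costs $o(1)$ by Step 2. What remains is

$$\int G(v)\,n^{p/2}E\{g(v-S^{(1)}-S^{(2)})e^{-\operatorname{tr}AH^{(2)}}\}\,dv.$$

Since $S^{(1)}=o_P(\sqrt n)$, (18) and bounded convergence prove (17). □

We return to the theorem. Let $\widehat z=\sqrt n(\widehat\beta-\beta_n)$ and $\widehat s=s(\widehat\beta)$. Let $\widehat H$ be the part of $\widehat J$ contributed by observations outside the hidden basis. By exchangeability, expectations involving the hidden basis are computed with $h=(1,\ldots,p)$ and weight $\binom np\pi_h$.

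Take measurable functions $\Phi_n(z,X_h,s)$ bounded by one and vanishing unless $|z|,|s|\le M$. Apply (5) with $db=n^{-p/2}dz$. Given $X_h$ and $z$, the integrand is $e^{-\operatorname{tr}AH_n}$ times a bounded function of $S=-X_h's$ supported in $|S|\le CM$. Lemma 1 therefore applies, and (16) provides domination.

The substitution $v=-X_h's$ produces a second factor $|\det X_h|$. Using equicontinuity to replace $b$ by $\beta_n$ in $f$, we obtain

$$\begin{aligned}&E\{\Phi_n(\widehat z,X_h,\widehat s)e^{-\operatorname{tr}A\widehat H};\ \text{a basis is drawn}\}\\ &\quad=\frac{e^{-\Psi(A)}}{p!}\int\Phi_n\,\phi_K(Jz)(\det X_h)^2\,dz\prod_{j=1}^pf(x_j'\beta_n+q_n(s_j)|x_j)\,ds_j\,P_x(dx_j)+o(1),\end{aligned}\tag{19}$$

where $f(\pm\infty|x)=0$.

Now $(\det J)\phi_K(Jz)$ is the $N(0,V)$ density. When $A=0$, the measure on the right of (19) has mass $\det J_n/\det J\to1$. After normalization and the substitution $u_j=q_n(s_j)$, it is $N(0,V)\otimes\operatorname{Vol}(\lambda_n)$. It is tight in $(z,s)$ by (14) and the growth bound on $\psi_n$.

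Take $A=0$ and $\Phi_n=\mathbf 1(|z|,|s|\le M)$. The probability that a basis is drawn with $|\widehat z|,|\widehat s|\le M$ is then arbitrarily close to one for large $M$ and $n$. Hence (19) holds without the support restriction. Since $\Phi_n$ is arbitrary, the total variation assertion follows.

By (5) and (16), the probability that $|\widehat z|,|\widehat s|\le M$ and $\min_{i\notin h}|\widehat u_i|\le r_n$ is at most

$$C_Mn^{p/2}\sup_{|z|\le M}\sum_{i>p}P(|y_i-x_i'b|\le r_n,\ |S|\le CM)\le C_Mnr_n.$$

Here we conditioned on observation $i$. This completes (i).

For (ii), (19) and the continuity theorem for Laplace transforms give

$$\big(\widehat z,\ (x_j,\dot\psi_n(\widehat u_j)/n)_{j\in h},\ \widehat H\big)\xrightarrow{d}\big(Z,\ (\xi_j,T_j)_{j\le p},\ H_0\big),\tag{20}$$

with independent components.

It remains to check that inversion is almost surely continuous. Let $\Xi$ have columns $\xi_j$; it is nonsingular almost surely. Put $B=\Xi^{-1}H_0(\Xi')^{-1}$ and $D=\operatorname{diag}\{(1+T_j)^{-1/2}\}$. Then

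$$H^{-1}=(\Xi')^{-1}D(DBD+I-D^2)^{-1}D\,\Xi^{-1},$$

including when some $T_j=\infty$. This expression is continuous wherever the middle matrix is nonsingular.

A null vector $v$ of that matrix has $v_j=0$ whenever $T_j>0$, and $w=(\Xi')^{-1}v$ satisfies $H_0w=0$. If $T_j=0$, then $\xi_j$ lies almost surely in the range of $\int_{\{t=0\}}xx'd\nu$, so $v_j=\xi_j'w=0$ as well. Hence $v=0$.

Finally, $\max_i|\widehat u_i-(y_i-x_i'\beta_n)|=o_P(1)$. Monotonicity of $\psi_n$, the second part of (15), and the weak law for uniformly integrable arrays give $\widehat K\xrightarrow{P}K$. □

**The proof of Theorem 3** Work along a subsequence on which $\nu_n\to\nu$. By (20), $W_n$ converges in distribution on $[0,\infty]$ to

$$W=\begin{cases}Z'HK^{-1}HZ,&\text{if all }T_j<\infty,\\ \infty,&\text{otherwise.}\end{cases}\tag{21}$$

For the second case, use $W_n\ge(\widehat z'\widehat J\widehat z)^2/(\|\widehat K\|\,|\widehat z|^2)$ and the fact that $\xi_j'Z\ne0$ almost surely.

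If (8) holds, every limit $\nu$ is concentrated on $t=0$. Then $H=J$, which gives (i) and (ii).

If (8) fails, some limit has $\nu(t>0)>0$. There are two cases.

If $\nu(t=\infty)>0$, then $P(T_1=\infty)>0$, because $(\xi_1,T_1)$ has density $x'J^{-1}x/p>0$ with respect to $\nu$. With positive probability, $H^{-1}$ is singular and $W=\infty$. Thus (i) and (ii) fail.

Otherwise $\nu(0<t<\infty)>0$, and the Poisson term makes $\|H\|$ unbounded. The smallest eigenvalue of $H^{-1}KH^{-1}$ is then arbitrarily small with positive probability, so (i) fails. Given $H$, the variable $W$ is a weighted sum of independent $\chi_1^2$ variables, and its largest weight exceeds 2 with positive probability. Hence $Ee^{W/4}=\infty$, and (ii) fails. □

In the remaining proofs, write $\gamma=k-1$.

**The proof of Theorem 4** The population objective is convex and coercive in $b$, and continuous in $(k,b)$. By (15), its Hessian at $\beta(k)$ is

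$$J(k)\succeq c_0\{\psi_k(c_0)-\psi_k(-c_0)\}E(xx')=c_0^kE(xx').$$

Hence $\beta(k)$ is unique and continuous. The measures $d\psi_k$ are vaguely continuous on $[1,2]$, so (14) gives continuity of $J(k)$. The matrix $K(k)$ is positive definite and is continuous by dominated convergence.

Assumption 2 thus holds along any subsequence on which $k_n$ converges. For $\mathcal I_n=[c_0/2,c_0]$, both $\ell_n$ and $t_n$ are of order $\gamma$. Assumption 3 follows from $n\gamma^2\to\infty$.

Since $\dot\psi_k(u)\le\max(1,1/|u|)$, the left side of (8) is at most $C(\eta n)^{-\gamma}$ for large $n$. Theorem 3 and a subsequence argument give the sufficiency in (i).

Now suppose that $\gamma\to0$ and $n^{-\gamma}\to\theta$. Under $\lambda_n$, the pair $(x,U)$ with $U=|u|^\gamma$ has density

$$\tau f(x'\beta(k_n)+U^{1/\gamma}|x)+(1-\tau)f(x'\beta(k_n)-U^{1/\gamma}|x)$$

with respect to $P_x(dx)\,dU$. This density is bounded by $C\min(1,U^{-4})$ and converges almost everywhere to $f(x'\beta(1)|x)\mathbf 1(U<1)$. It therefore converges in $L^1$, and Theorem 2(i) gives the first two limits in (ii).

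For $r_n=1/(n\log n)$, we have $nr_n\to0$ and $r_n^\gamma\to\theta$. With probability tending to one, only basis residuals can be this small. This proves the binomial limit.

Next, for fixed $U\in(0,1)$,

$$\gamma\log\{\dot\psi_{k_n}(u)/n\}=-\log U-\gamma\log n+o(1).$$

Thus $\dot\psi_{k_n}(u)/n$ tends to infinity if $U<\theta$ and to zero if $U>\theta$. It follows that

$$\nu=f(x'\beta(1)|x)P_x(dx)\otimes\{(1-\theta)\delta_0+\theta\delta_\infty\}.$$

In (20), $H_0=(1-\theta)J$ is non-random, and $T_j$ is infinite or zero according as $U_j<\theta$ or $U_j>\theta$. Inversion gives (9), jointly with the preceding limits.

By (21), $W=\infty$ if $N>0$, while $W$ has the law of $(1-\theta)^2\chi_p^2$ given $N=0$. This proves (10).

If $(k_n-1)\log n\not\to\infty$, then along a subsequence $k_n\to1$ and $n^{1-k_n}\to\theta>0$. There (8) fails, which proves the necessity in (i). □

The last two theorems use a bound on small residuals. Let $\beta$ be the population minimizer for a given $k\in(1,2]$, and fix $c_1>0$. Let $\mathcal G$ be the event on which

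- $|\widehat\beta-\beta|\le1/2$ and $\max_i|x_i|\le\sqrt n$;
- after deletion of any two or fewer observations, the objective is $c_1n$-strongly convex on $\{|b-\beta|\le1\}$.

**Lemma 2** *Suppose that $f(y|x)\le C$ and $E|x|^4\le Cp^2$. For large $n$, every $r\in(0,1]$, and every set $D$ of one or two indices,*

$$P(\mathcal G,\ |\widehat u_i|\le r\text{ for all }i\in D)\le C(r+pr^\gamma/n)^{|D|}.$$

*For given $c_1$, the bound is uniform in $k$ and $\tau$.*

*Proof.* Let $\widehat\beta_D$ be a minimizer computed without the observations in $D$. On the stated event, the gradient of this reduced objective at $\widehat\beta$ has norm at most $r^\gamma\sum_{j\in D}|x_j|\le2\sqrt n$. For large $n$, strong convexity gives

$$|\widehat\beta_D-\widehat\beta|\le\frac{r^\gamma}{c_1n}\sum_{j\in D}|x_j|.$$

Consequently,

$$|y_i-x_i'\widehat\beta_D|\le r+\frac{Cr^\gamma}n\sum_{j\in D}|x_j|^2,\qquad i\in D.$$

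Given the covariates and the responses outside $D$, the responses in $D$ are independent with bounded densities. Taking expectations proves the bound. □

**The proof of Theorem 5** We use Theorem 5.39 of Vershynin (2012). For an $m\times p$ matrix with independent isotropic sub-Gaussian rows, it states that the extreme singular values lie between $\sqrt m-C\sqrt p-t$ and $\sqrt m+C\sqrt p+t$ with probability at least $1-2e^{-ct^2}$.

It follows that $\|n^{-1}\sum_ix_ix_i'-I\|=o_P(1)$. Put $\Lambda(t)=t\log(e/t)$, with $\Lambda(0)=0$. A union bound also gives, with probability tending to one, for all index sets $D$,

$$\Big\|\frac1n\sum_{i\in D}x_ix_i'\Big\|\le C\{p/n+\Lambda(|D|/n)\}.\tag{22}$$

For a large fixed $L$, only a small fraction of the observations have $|u_i|>L$ or $|x_i'(b-\beta)|>L$, uniformly in $|b-\beta|\le1$, with probability tending to one. By (22), the others have Gram matrix at least $nI/2$, even after three deletions. Their curvatures are bounded below. This gives the strong convexity required in $\mathcal G$.

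The gradient at $\beta$ is $O_P(\sqrt{np})$. Hence $|\widehat\beta-\beta|=O_P(\sqrt{p/n})$ and $P(\mathcal G)\to1$.

*Sufficiency.* Let $p=o(n^\gamma)$ and $N(r)=\#\{i:|\widehat u_i|\le r\}$. Fix small $a,d>0$. For large $n$ and $a/n\le r\le d$, Lemma 2 gives

$$E\{N(r)\mathbf 1_{\mathcal G}\}\le Cnr.$$

In particular, $P\{N(a/n)>0\}\le Ca+o(1)$.

On the event that $N(a/n)=0$ and (22) holds,

$$\Big\|\frac1n\sum_{|\widehat u_i|\le d}\dot\psi_k(\widehat u_i)x_ix_i'\Big\|\le C\sum_r r^{\gamma-1}\{p/n+\Lambda(N(r)/n)\},$$

where $r$ runs over the values $d2^{-j}\ge a/n$, $j\ge0$. By Jensen's inequality, the expectation of the right side on $\mathcal G$ is at most

$$Ca^{\gamma-1}p/n^\gamma+Cd^\gamma\log(e/d).$$

Take a bounded Lipschitz function $\chi$ with $0\le\chi\le\dot\psi_k$ and $\chi=\dot\psi_k$ on $|u|\ge d$. Since $n^{-1}\sum_i(\widehat u_i-u_i)^2=o_P(1)$, for each $\eta>0$ only $o_P(n)$ indices have $|\chi(\widehat u_i)-\chi(u_i)|>\eta$. Therefore (22) gives

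$$\Big\|\frac1n\sum_i\{\chi(\widehat u_i)-\chi(u_i)\}x_ix_i'\Big\|=o_P(1).$$

The singular value bound, applied to the rows $\{\chi(u_i)/E\chi(u)\}^{1/2}x_i'$, gives

$$\Big\|\frac1n\sum_i\chi(u_i)x_ix_i'-E\{\chi(u)\}I\Big\|=o_P(1).$$

Letting $n\to\infty$, then $d\to0$, and then $a\to0$ proves consistency.

*The lower bound.* Put $r=a(p/n)^{1/(1-\gamma)}$, so that $r\to0$. Let $N$ count the indices with $|\widehat u_i|\le r$ and $|x_i|^2\ge p/2$. If $N>0$, then $\|\widehat J\|\ge ca^{\gamma-1}$, which exceeds $M$ for a sufficiently small fixed $a$. Since $pr^\gamma/n=a^{\gamma-1}r$, Lemma 2 gives

$$E(N^2\mathbf 1_{\mathcal G})\le C_a(nr+n^2r^2).$$

For the first moment, let $\widehat\beta_{(1)}$ be the fit without observation 1, and put $e=y_1-x_1'\widehat\beta_{(1)}$. Monotonicity of the reduced gradient gives $\psi_k(\widehat u_1)(e-\widehat u_1)\ge0$. Hence $|\widehat u_1|\le|e|$.

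With probability tending to one, the other $n-1$ observations satisfy the convexity and covariate conditions of $\mathcal G$, together with $|\widehat\beta_{(1)}-\beta|\le(p/n)^{1/4}$. Condition on such a sample, and consider the event

$$p/2\le|x_1|^2\le n,\qquad |e|\le r.$$

Its conditional probability is at least $cr$. This follows from the Paley–Zygmund inequality, the relation $x_1'(\widehat\beta_{(1)}-\beta)=o_P(1)$, and the lower bound on the error density near zero.

On this event, strong convexity gives $|\widehat\beta-\widehat\beta_{(1)}|\le1/(c_1\sqrt n)$, so $\mathcal G$ holds. Thus $E(N\mathbf 1_{\mathcal G})\ge cnr$. By the Cauchy–Schwarz inequality,

$$P(N>0)\ge c_a\frac{nr}{1+nr},\qquad nr=a(p/n^\gamma)^{1/(1-\gamma)}.$$

This proves (11). Taking $M>\|J\|$ gives necessity. □

**The proof of Theorem 6** Consider the functions $x_jx_l\psi_k(y-x'b)$, where $x_j$ and $x_l$ are components of $x$. Index them by $k\in[1,2]$, $\tau\in[0,1]$ and $b$ in a compact set. They include the scores, because $x$ contains an intercept.

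Put $u=y-x'b$. Over a parameter ball of small radius $\delta$, the oscillation is at most

$$C\mathbf 1(|u|\le\sqrt\delta)+C\sqrt\delta(1+|u|)^{5/4}.$$

Its $L^2$ norm is $O(\delta^{1/4})$ by Assumption 1, so the bracketing numbers grow polynomially. The class is therefore Donsker, and the corresponding class with $\psi_k^2$ is Glivenko–Cantelli (van der Vaart 1998, Theorems 19.5 and 19.4).

Put $G_n(k)=n^{-1/2}\sum_ix_i\psi_k(y_i-x_i'\beta(k))$. This process converges weakly to a Gaussian process with continuous paths. By stochastic equicontinuity, (14) and (15), the change in the objective from $\beta(k)$ to $\beta(k)+z/\sqrt n$ is

$$-G_n(k)'z+\tfrac12z'J(k)z+o_P(1),$$

uniformly in $k$ and bounded $z$. The matrices $J(k)$ are uniformly positive definite. Convexity, as in Hjort and Pollard (1993), then gives

$$\sup_{1\le k\le2}\big|\sqrt n\{\widehat\beta(k)-\beta(k)\}-J(k)^{-1}G_n(k)\big|=o_P(1).\tag{23}$$

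Also, $\sup_k\|\widehat K(k)-K(k)\|=o_P(1)$. For any random $k_n^*$ converging in probability to a constant $k^*$, (23) yields

$$\sqrt n\{\widehat\beta(k_n^*)-\beta(k_n^*)\}\xrightarrow{d}N(0,V(k^*)).\tag{24}$$

(i) Take $k_n\in\mathcal K_n$ with $\gamma=k_n-1\sim n^{-2/5}$. By Theorem 4(ii), with limiting probability arbitrarily close to one for small $\eta$, the hidden basis satisfies

$$\max_{j\in h}|\widehat u_j|^\gamma\le1-\eta,\qquad X_h'X_h\succeq\eta I.$$

On this event,

$$\widehat J(k_n)\succeq c\,\eta\,\gamma\,n^{-1}(1-\eta)^{1-1/\gamma}I.$$

Hence $\operatorname{tr}\widehat V(\widehat k)\le\operatorname{tr}\widehat V(k_n)\le e^{-n^{1/3}}$ with probability tending to one.

Now fix $\eta\in(0,1)$. For a suitable $c_1$, the events $\mathcal G$ hold simultaneously for all $k\in[1+\eta,2]$ with probability tending to one. Indeed, (23) gives uniform consistency. For large $L$, the observations with $|y_i|\le L$ have Gram matrix at least $cnI$, and their curvatures are uniformly bounded below on the relevant balls.

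Apply Lemma 2 with $r=n^{-3/\eta}$ and sum over at most $n^2$ pairs $(i,k)$. With probability tending to one, all absolute residuals at all grid points $k\ge1+\eta$ exceed $r$. At these points, $\|\widehat J(k)\|\le C/r$, and so

$$\operatorname{tr}\widehat V(k)\ge cr^2>e^{-n^{1/3}}$$

for large $n$. Thus $\widehat k\xrightarrow{P}1$, and (24) gives the normal limit. The intervals have length $o_P(n^{-1/2})$ and the components of that limit have no atoms, so their coverage tends to zero.

(ii) The shifts by $\pm d_n$ in (12) are changes of the intercept. By stochastic equicontinuity and (23), the centered empirical part of (12) is

$$o_P(n^{-1/2})/d_n=o_P(1),$$

uniformly in $k$. By (15), its population part is the average over $|a|\le d_n$ of

$$\int xx'f(x'\widehat\beta(k)+a+u|x)\,d\psi_k(u)\,P_x(dx).$$

By (14) and (23), this converges uniformly in probability to $J(k)$. Hence $\widetilde V$ is uniformly consistent.

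Since $V$ is continuous and the grid becomes dense, $\operatorname{tr}V(\widetilde k)$ converges in probability to the minimum. If the minimizer $k^*$ is unique, then $\widetilde k\xrightarrow{P}k^*$. The last assertion follows from (24) and Slutsky's theorem. □
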